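# Reproducible Pipelined SGD with a Smaller Leading Constant than SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PR-SGD-PIP, the reproducible pipelined gradient descent of Benomar [1], with $k$ workers and depth $h$. The objective is $L$-smooth and possibly nonconvex, and its initial gap is at most $\Delta$. Observations are independent and the gradient variance is at most $\sigma^2$. The three constants are known.

After $N$ observations, the best guarantee we know in the literature on the expected squared gradient is $(\sqrt2+o(1))\,\sigma\sqrt{L\Delta/N}$, even without a pipeline. We show that PR-SGD-PIP attains it, and that no constant learning rate does better on average over the iterates. We then add a short finishing phase and obtain $\sqrt{3/2}\,\sigma\sqrt{L\Delta/N}$, which saves a quarter of the observations. This holds for every depth and every number of local steps, once $N$ exceeds a threshold depending on the parameters. Finally, in sufficiently high dimension, no algorithm that evaluates one gradient per observation can have a leading constant below $1/2$.

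## 1 Introduction

Workers that synchronize after each task lose time waiting for the slowest of them. Asynchronous methods avoid this loss, but their output depends on the timing of the machine. A pipeline of fixed depth $h$ is a compromise: the task of step $t$ starts from the parameters of step $t-h$, so waiting is reduced and the run stays reproducible.

Theorem 18 of [1] bounds the price of this delay. With one observation per task, a second moment bound $G^2$ and $T\ge k^3$ steps, it gives

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_{t-1})\|^2\le\frac{2L\Delta+\sigma^2+(h-1)^2(\sigma^2+G^2)}{\sqrt{kT}}. \tag{1}$$

The order $1/\sqrt N$, where $N=kT$, is optimal for smooth objectives with bounded variance [2]. What can be improved is the factor in front of it. The number of observations to load and process is proportional to the square of this factor.

The table lists the leading constant $c$ in a guarantee $c\,\sigma\sqrt{L\Delta/N}$, for fixed parameters and large $N$.

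| | $c$ |
|---|---|
| Bound (1) | at least $2\sqrt2$, growing as $h^2$ |
| Tuned SGD without delay [3, 4] | $\sqrt2$ |
| Tuned PR-SGD-PIP without local steps (Theorem 2) | $\sqrt2$ |
| **PR-SGD-PIP with finishing (Theorem 5)** | $\sqrt{3/2}$ |
| Lower bound in high dimension (Theorem 9) | $1/2$ |

Theorem 5 is our main result. It does not assume a second moment bound. It also covers tasks made of several local steps, for which [1] gives no guarantee. Unlike (1), our bounds use a learning rate tuned with $\Delta$ and $\sigma$.

## 2 Related Work

The order of the delay term is well understood. Lian et al. [5] showed that a bounded delay is asymptotically harmless. Stich and Karimireddy [6] obtained a rate that reads $O(\sigma\sqrt{L\Delta/(kT)}+hL\Delta/T)$ in our notation, without a bound $G$. With local steps and communication costs, the optimal order is known up to logarithms [7, 8]. We therefore claim no novelty for removing $G$ or $h^2$ from (1). Theorem 2 is an argument of this family in which the constants are tracked.

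Less is known about constants. The value $\sqrt2$ comes from the analysis of Ghadimi and Lan [3] and is explicit in [4]. Drori and Shamir [9] give refined upper and lower bounds for SGD. Exact worst cases are known for noiseless gradient descent [10] and for convex SGD with short steps [11]. We know of no guarantee below $\sqrt2$ in the nonconvex stochastic case.

Our upper bound uses three existing tools: the Moreau envelope as a potential for SGD, due to Davis and Drusvyatskiy [12]; the interpolation inequality of Taylor, Hendrickx and Glineur [13]; and virtual iterates, as in [6]. Solving regularized problems to make a gradient small is also an established idea [14]. The new ingredient is Lemma 4.

Our lower bound follows the method of Carmon et al. [15] and Arjevani et al. [2]: a chain function, a random rotation, and a random mask on the next coordinate. The delay model is that of [16]. We contribute a new chain. Its smoothness, its gap per link and its bound on the masked derivative are $1$, $4$ and $1$, against $152$, $12$ and $23$ in [2].

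## 3 Formal Problem

### 3.1 Setting

**The optimization problem.** We minimize $F(\theta)=\mathbb E f(a;\theta)$ over $\mathbb R^d$, where $\mathbb E\nabla f(a;\theta)=\nabla F(\theta)$. Every gradient evaluation uses a fresh independent observation $a$. The starting point satisfies $F(\theta_0)-\inf F\le\Delta$.

**Assumptions on the objective function.** For known $L,\Delta,\sigma>0$ and all $\theta,\theta'$,

$$\|\nabla F(\theta)-\nabla F(\theta')\|\le L\|\theta-\theta'\|, \tag{A1}$$

$$\mathbb E\|\nabla f(a;\theta)-\nabla F(\theta)\|^2\le\sigma^2. \tag{A2}$$

We write $s^2=\sigma^2/k$. Under these assumptions, all the iterates of our algorithms have finite second moments.

### 3.2 Pipelined Algorithms

**Definition 1** (PR-SGD-PIP, [1]). *Set $\theta_t=\theta_0$ for $t\le0$. At step $t\ge1$, each of the $k$ workers starts from $\theta_{t-h}$ and performs $I$ SGD updates with learning rate $\lambda$. Then $\theta_t$ is $\theta_{t-1}$ plus the average of their $k$ displacements.*

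For $I=1$ this is the recursion of [1, Lemma 17]:

$$\theta_t=\theta_{t-1}-\lambda\big(\nabla F(\theta_{t-h})+\xi_t\big). \tag{2}$$

Given the earlier steps, $\xi_t$ is centered and has second moment at most $s^2$.

An algorithm is reproducible if its output is determined by the observations and a random seed, whatever the execution times. Both algorithms studied below have this property.

### 3.3 Performance Indicator

We measure $\mathbb E\|\nabla F(\hat\theta)\|^2$ at the returned point $\hat\theta$. The left side of (1) corresponds to returning a uniformly chosen iterate. A budget of $T$ steps allows $N=kIT$ observations, and it must be respected in every run.

## 4 A First Solution: Tuning the Pipeline

### 4.1 Convergence Analysis for $I=1$

**Theorem 2.** *Assume (A1), (A2) and $I=1$. For $\varepsilon>0$, let*

$$u=\frac{\varepsilon}{h\varepsilon+s^2},\qquad \lambda=\frac uL,\qquad c=1-u-u^2(h-1)^2 .$$

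*Draw $t$ uniformly in $\{1,\dots,T\}$. Return $\theta_{t-1}$ with probability $1/(1+c)$, and $\theta_{t-h}$ otherwise. Then $\mathbb E\|\nabla F(\hat\theta)\|^2\le\varepsilon$ whenever*

$$T\ge\frac{2L\Delta}{\varepsilon}\Big(h+\frac{\sigma^2}{k\varepsilon}\Big).$$

*In particular, for every $T\ge1$ one can guarantee the value $\sqrt2\,\sigma\sqrt{L\Delta/(kT)}+2hL\Delta/T$.*

*Proof.* Let $a_t=\mathbb E\|\nabla F(\theta_{t-h})\|^2$ and $b_t=\mathbb E\|\nabla F(\theta_{t-1})\|^2$. Let $\bar a,\bar b$ be their averages over $1\le t\le T$. Smoothness and the polarization identity give

$$\mathbb EF(\theta_t)-\mathbb EF(\theta_{t-1})\le-\frac\lambda2(a_t+b_t)+\frac{\lambda L^2}2\mathbb E\|\theta_{t-1}-\theta_{t-h}\|^2+\frac{L\lambda^2}2(a_t+s^2).$$

The difference $\theta_{t-1}-\theta_{t-h}$ is the sum of the updates of index $j\ge1$ with $t-h<j<t$. The true gradients in these updates are all determined before step $t-h$. They are therefore uncorrelated with all the noises in the same updates, and

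$$\mathbb E\|\theta_{t-1}-\theta_{t-h}\|^2\le\lambda^2(h-1)\Big(\sum_j a_j+s^2\Big).$$

Summing over $t$ yields

$$\bar b+c\,\bar a\le\frac{2L\Delta}{uT}+us^2\big(1+u(h-1)\big).$$

The first term on the right is at most $\varepsilon$. Since $us^2=\varepsilon(1-uh)$, the second equals $\varepsilon\big(1-u-u^2h(h-1)\big)\le c\,\varepsilon$. In particular $c\ge0$. Dividing by $1+c$ proves the first claim. Solving the condition on $T$ for $\varepsilon$ gives the second. □

### 4.2 Limitations

For the criterion in (1), no better analysis or choice of $\lambda$ can lower the constant $\sqrt2$.

**Proposition 3.** *For $I=1$ and any $k,h,T\ge1$ and $\lambda>0$, there is a problem in $\mathbb R^2$ satisfying the assumptions of Section 3.1 on which*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_{t-1})\|^2\ge\sqrt{\frac{2L\Delta\sigma^2}{kT}\Big(1-\frac1T\Big)}-\frac{\sigma^2}{2kT}.$$

*Proof.* Put $u=\lambda L$, $z=u+\frac1{2T}$ and $\kappa=\sqrt{L\Delta/(zT)}$. Let $\psi(0)=0$, and let $\psi'(x)$ be $Lx$ clipped to $[-\kappa,\kappa]$. Take

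$$f(a;x,y)=\psi(x)+\tfrac L2y^2+ay,$$

with $a$ uniform on $\{\pm\sigma\}$. Start from $(\kappa/L+\lambda T\kappa,\,0)$. The initial gap is $\Delta$, and the first partial derivative equals $\kappa$ throughout the run.

The second partial derivative $v_t$ of $F$ satisfies $v_t=v_{t-1}-u(v_{t-h}+\xi_t)$, with $v_t=0$ for $t\le0$. Its variance $V_t$ is $s^2$ times a partial sum of squares of the impulse response of this recursion, so it is nondecreasing. Expanding the square and using Cauchy–Schwarz gives $V_t\ge V_{t-1}-2uV_t+u^2s^2$. Hence $V_t\ge\frac{us^2}2\big(1-(1+2u)^{-t}\big)$, and

$$\frac1T\sum_{t=0}^{T-1}V_t\ge\frac{us^2}2\Big(1-\frac1T\Big)-\frac{s^2}{4T}\ge\frac{zs^2}2\Big(1-\frac1T\Big)-\frac{s^2}{2T}.$$

Add $\kappa^2$ and apply the arithmetic-geometric mean inequality. □

## 5 Finishing: Going Below $\sqrt2$

### 5.1 Where the Gain Comes From

In the example above, part of the gradient is a fluctuation that a few accurate steps would remove. We now show that such steps improve the worst case over all smooth functions.

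In this subsection $L=1$. For $0<r<1$, define the Moreau envelope

$$M_r(x)=\min_y\Big\{F(y)+\frac{\|x-y\|^2}{2r}\Big\}.$$

Let $p_r(x)$ be the minimizer and let $\Gamma_r(x)=\nabla F(p_r(x))$. Then $x-p_r(x)=r\Gamma_r(x)$ and $\nabla M_r=\Gamma_r$. The properties we need are proved in Appendix A.

The curvature of $M_r$ is at most $1/(1+r)$, so noise raises it less than it can raise $F$. On the other hand, SGD decreases $M_r$ at the rate $\langle\nabla F,\Gamma_r\rangle$. The next lemma shows that for $r=3/5$ this rate is at least $697/760>0.917$ times an average of squared gradients at nearby points.

**Lemma 4.** *Let $F$ be $1$-smooth and $x\in\mathbb R^d$. Set*

$$g=\nabla F(x),\qquad \Gamma=\Gamma_{3/5}(x),\qquad x'=x-\tfrac27(g-\Gamma),\qquad Q=\frac53\int_0^{3/5}\|\Gamma_r(x')\|^2\,dr .$$

*Then*

$$760\,\langle g,\Gamma\rangle\ge275\|g\|^2+212\|\Gamma\|^2+210\,Q. \tag{3}$$

*Proof.* We bound $D=F-M_{3/5}$ at $x$ from above and from below.

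Let $y=p_{3/5}(x)$. Then $x-y=\frac35\Gamma$ and $D(x)=F(x)-F(y)-\frac3{10}\|\Gamma\|^2$. Lemma 10 gives

$$D(x)\le\tfrac3{10}\langle g,\Gamma\rangle+\tfrac9{100}\|\Gamma\|^2-\tfrac14\|g-\Gamma\|^2 .$$

By smoothness of $F$ and Lemma 11(b), for every $v$,

$$D(x+v)\le D(x)+\langle g-\Gamma,v\rangle+\tfrac74\|v\|^2 .$$

The point $x'$ corresponds to the minimizing $v$, so $D(x')\le D(x)-\frac17\|g-\Gamma\|^2$. Lemma 11(c) says that $D(x')=\frac3{10}Q$. Combining these facts and multiplying by $700$, we obtain

$$210\,Q+275\|g-\Gamma\|^2\le210\langle g,\Gamma\rangle+63\|\Gamma\|^2 .$$

Expanding the square gives (3). □

### 5.2 The Algorithm

The nearby points of Lemma 4 need to be computed only once, at the end of the run.

Let $\hat\nabla(x)$ denote the mean of $b$ fresh stochastic gradients at $x$, shared among the workers in a fixed way. The routine $\mathrm{Prox}(x,r)$ starts from $p=x$, repeats $p\leftarrow x-\frac rL\hat\nabla(p)$ a total of $J$ times, and returns $p$.

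**Algorithm 1: PR-SGD-FIN($\varepsilon$), Pipelined SGD with Finishing**

Parameters:

$$\lambda=\frac{3\varepsilon}{2Ls^2},\qquad n_1=\Big\lceil1.495\,\frac{L\Delta s^2}{\varepsilon^2}\Big\rceil,\qquad J=22,\qquad b=\Big\lceil\frac{10^8\sigma^2}{\varepsilon}\Big\rceil .$$

1. Draw $n$ uniformly in $\{0,\dots,n_1-1\}$ and $r$ uniformly in $(0,3/5)$, independently.
2. Run PR-SGD-PIP until each worker has used $n$ observations, cutting the last task short if necessary. Apply all pending displacements and call the result $x$.
3. Compute $\hat y=\mathrm{Prox}(x,3/5)$.
4. Compute $\hat x'=x-\frac27\big(\frac1L\hat\nabla(x)-\frac53(x-\hat y)\big)$, then $\hat z=\mathrm{Prox}(\hat x',r)$.
5. Return $x$, $\hat y$ or $\hat z$ with respective probabilities $\frac{275}{697}$, $\frac{212}{697}$ and $\frac{210}{697}$.

### 5.3 Convergence Analysis

**Theorem 5.** *There is a universal constant $C$ with the following property. Assume (A1) and (A2). Let $k,h,I\ge1$ and $W=hI+k(I-1)$, and suppose that*

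$$N=kIT\ge C\Big(\frac{\sigma^2}{L\Delta}+\frac{k^2W^2L\Delta}{\sigma^2}\Big). \tag{4}$$

*Then PR-SGD-FIN with $\varepsilon=\sigma\sqrt{3L\Delta/(2N)}$ uses at most $T$ steps of the pipeline, and*

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\sqrt{\frac32}\;\sigma\sqrt{\frac{L\Delta}{kIT}} .$$

*Proof.* Dividing $f$ by $L$, we may assume $L=1$. Put $\eta=\varepsilon W/s^2$. By (4), both $\eta$ and $\varepsilon/\Delta$ are at most $\sqrt{3/(2C)}$, so we may take them smaller than any fixed positive number. Every $O(\cdot)$ below hides a universal constant. Note that $\lambda s^2=\frac32\varepsilon$ and $\lambda\le\lambda hI\le\lambda W=\frac32\eta$.

**Step 1: the virtual sequence.** Number the observations of each worker by $n=0,1,\dots$, and consider the uninterrupted run of PR-SGD-PIP. Let $z_n^i$ be the point where worker $i$ uses observation $n$, and let $\nabla F(z_n^i)+\xi_n^i$ be the resulting gradient. Define $x_0=\theta_0$ and

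$$x_{n+1}=x_n-\lambda(\bar g_n+\bar\xi_n),\qquad \bar g_n=\frac1k\sum_i\nabla F(z_n^i),\qquad \bar\xi_n=\frac1k\sum_i\xi_n^i .$$

Then $\theta_t=x_{tI}$, and line 2 of the algorithm produces $x_n$. Both $x_n$ and $z_n^i$ depend only on observations of index less than $n$.

Set

$$e_n=\frac1k\sum_i\mathbb E\|z_n^i-x_n\|^2,\qquad a_n=\frac1k\sum_i\mathbb E\|\nabla F(z_n^i)\|^2 .$$

Let $\bar e$, $\bar a$ and $A$ be the averages over $0\le n<n_1$ of $e_n$, $a_n$ and $\mathbb E\|\nabla F(x_n)\|^2$. Smoothness gives $\bar a\le2A+2\bar e$.

**Step 2: the workers stay close to it.** Suppose observation $n$ belongs to step $t$. Then $x_n-\theta_{t-h}$ is a sum of at most $hI-1$ averaged updates, and $z_n^i-\theta_{t-h}$ is a sum of at most $I-1$ updates of worker $i$. Split each sum into its gradient part and its martingale part. This gives

$$e_n\le4\lambda^2\Big(2hI\sum_{j\ge0,\ n-hI<j<n}a_j+hIs^2+(I-1)\sigma^2\Big).$$

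Averaging over $n$, we get $\bar e\le36\eta^2(A+\bar e)+9\eta\varepsilon$. For small $\eta$ it follows that

$$\bar e\le18\eta(A+\varepsilon). \tag{5}$$

**Step 3: descent of the envelope.** Write $M=M_{3/5}$ and $\Gamma^n=\Gamma_{3/5}(x_n)$. By Lemma 11(b),

$$\mathbb EM(x_{n+1})\le\mathbb EM(x_n)-\lambda\,\mathbb E\langle\Gamma^n,\bar g_n\rangle+\tfrac5{16}\lambda^2(a_n+s^2). \tag{6}$$

We have $\inf F\le M\le F$. We also have $\|\Gamma^n\|\le\frac52\|\nabla F(x_n)\|$ by Lemma 11(a), and $\mathbb E\|\bar g_n-\nabla F(x_n)\|^2\le e_n$.

Let $S$ be the expected squared gradient at the *ideal output*, in which $\hat y$ and $\hat z$ are replaced by $p_{3/5}(x)$ and $p_r(x')$. Then $A\le\frac{697}{275}S\le3S$. By Lemma 4, the average of $\mathbb E\langle\Gamma^n,\nabla F(x_n)\rangle$ is at least $\frac{697}{760}S$. Summing (6) therefore gives

$$\frac{697}{760}S\le\frac{\Delta}{\lambda n_1}+\frac5{16}\lambda s^2+\frac52\sqrt{A\bar e}+\frac58\lambda(A+\bar e).$$

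The first two terms add up to at most $\big(\frac1{1.5\cdot1.495}+\frac{15}{32}\big)\varepsilon<0.9147\,\varepsilon$. By (5), the last two are $O(\sqrt\eta)(S+\varepsilon)$. Since $697/760>0.9171$, for small enough $\eta$ we obtain

$$S\le0.998\,\varepsilon,\qquad A\le3\varepsilon. \tag{7}$$

**Step 4: accuracy of the finishing phase.** Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$, $\nu=\sigma/\sqrt b$ and $\varrho=(3/5)^J\sqrt A+\nu$.

For $r\le3/5$, the exact iteration of $\mathrm{Prox}$ contracts by a factor at most $3/5$. Started from $v$, its initial error is at most $\frac32\|\nabla F(v)\|$. Hence, for any previously computed random point $v$,

$$|\mathrm{Prox}(v,r)-p_r(v)|_2\le\tfrac32\big((3/5)^J|\nabla F(v)|_2+\nu\big). \tag{8}$$

This gives $|\hat y-p_{3/5}(x)|_2\le\frac32\varrho$, and then $|\hat x'-x'|_2\le\frac27(\nu+\frac52\varrho)\le\varrho$.

In the notation of Lemma 4, $\|g-\Gamma\|\le\frac35\|\Gamma\|\le\frac32\|g\|$. Thus $|\nabla F(\hat x')|_2\le\frac{10}7\sqrt A+\varrho$, and (8) gives $|\hat z-p_r(\hat x')|_2\le4\varrho$. Since $p_r$ is $\frac52$-Lipschitz, $|\hat z-p_r(x')|_2\le7\varrho$.

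By (7) and the choice of $J$ and $b$, we have $7\varrho\le10^{-3}\sqrt\varepsilon$. Consequently

$$|\nabla F(\hat\theta)|_2\le\sqrt S+7\varrho\le\big(\sqrt{0.998}+0.001\big)\sqrt\varepsilon\le\sqrt\varepsilon .$$

**Step 5: the budget.** Line 2 takes at most $\lceil n_1/I\rceil$ steps. Each of the $2J+1$ later batches takes at most $h+\lceil b/(kI)\rceil$ steps, including the wait for the preceding results. As $khI\le\eta\sigma^2/\varepsilon$, the total number of steps multiplied by $kI$ is at most

$$1.495\,\frac{\Delta\sigma^2}{\varepsilon^2}+O\Big(\frac{\sigma^2}\varepsilon\Big)=\Big(\frac{1.495}{1.5}+O\Big(\frac\varepsilon\Delta\Big)\Big)N .$$

This is at most $N$ when $C$ is large. □

**Remark 6.** For $I=1$ and fixed $L,\Delta,\sigma$, condition (4) asks that $T$ be at least of order $kh^2$. The constant $C$ given by this proof is very large, and we have not tried to reduce it. The theorem is a worst-case statement and makes no claim about short runs.

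### 5.4 Execution Time

The runtime of the pipeline is left without an upper bound in [1]. We give one, ignoring the times for page loading and averaging. As in [1], the task durations $\tau_{i,t}$ are independent and uniform on $[\alpha,\beta]$, with mean $\bar\tau$. Worker $i$ ends task $t$ at time

$$E_{i,t}=\max\{E_{i,t-1},\ \max_jE_{j,t-h}\}+\tau_{i,t},$$

with $E_{i,t}=0$ for $t\le0$.

**Proposition 7.** *In this model, for $h\ge2$,*

$$\mathbb E\max_iE_{i,T}\le(T+2h)\,\bar\tau\Big(1+\frac1h+\frac{(\beta-\alpha)^2\log(kh^2)}{8\bar\tau^2(h-1)}\Big).$$

*Proof.* Set

$$v=\frac{\log(kh^2)}{(h-1)\bar\tau},\qquad \phi=e^{v\bar\tau+v^2(\beta-\alpha)^2/8},\qquad q=\phi\,(1+h^{-2}).$$

Let $Z_t=\max_i\mathbb Ee^{vE_{i,t}}$. Hoeffding's lemma gives $Z_t\le\phi(Z_{t-1}+kZ_{t-h})$. Since $q^{h-1}\ge kh^2$, induction gives $Z_t\le q^{t+h}$. By Jensen's inequality,

$$v\,\mathbb E\max_iE_{i,T}\le\log(kZ_T)\le(T+2h)\log q .$$

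Divide by $v$ and use $1/(vh^2)\le\bar\tau/h$. □

Following [1, Section 8.1], we can compare the times after which the guarantees reach $\varepsilon$. Serial SGD takes $(2+o(1))L\Delta\sigma^2/\varepsilon^2$ observations, at a mean cost $\bar\tau/I$ each. Fix $k$ and $I$, let $\varepsilon\to0$, and then let $h\to\infty$. By Theorem 5 and Proposition 7, the limiting speed-up of PR-SGD-FIN in this comparison is at least $\frac43k$.

## 6 Limits for All Algorithms

We now take $I=1$ and consider arbitrary randomized algorithms *of depth $h$*. Such an algorithm makes $k$ queries at each step. The queries of step $t$ may depend in any way on the gradients received at steps up to $t-h$. The output may depend on all the gradients received.

### 6.1 A Chain with Small Constants

Let $K(q)$ equal $0$ for $q\le-1$, $(1+q)^2$ on $[-1,1]$, and $4q$ for $q\ge1$. This function is convex and continuously differentiable. For $m\ge3$ and $0<\omega<1$, define on $\mathbb R^m$

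$$H_j(q)=\sum_{i<j}(4q_i-\omega^2)+K(q_j),\qquad \chi(x)=\min_q\Big\{\|x-q\|^2+\max_{1\le j\le m}H_j(q)\Big\}.$$

The function $\chi$ is a Moreau envelope of a nonnegative convex function. It is therefore nonnegative, convex and $2$-smooth. If $q$ is the minimizer, then $w=\nabla\chi(x)=2(x-q)$ is a convex combination of the vectors

$$(4,\dots,4,K'(q_j),0,\dots,0)$$

over the *active* indices $j$, those that attain the maximum. In particular, $w\in[0,4]^m$ and $x-w=q-w/2$.

**Lemma 8.** *We have $\frac12\|x\|^2-\chi(x)\ge-4m$ for all $x$. Suppose moreover that $0\le\ell<m$ and $|x_i|\le\omega^2/(4m)$ for all $i>\ell$. Then:*

*(a) $w_i=0$ for $i\ge\ell+2$;*

*(b) if $x_{\ell+1}=0$, then $w_{\ell+1}\le1$;*

*(c) if $\ell\le m-2$, then $\|x-w\|\ge1-\omega$.*

*Proof.* The trial point $q=x/2$ gives $\frac12\|x\|^2-\chi(x)\ge\|q\|^2-\max_jH_j(q)$. Both $t^2-4t$ and $t^2-K(t)$ are at least $-4$, which proves the first claim.

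(a) From now on $q$ is the minimizer. Put $\delta_0=\omega^2/(4m)$. For $i>\ell$ we have $q_i\le x_i\le\delta_0$. Use $K(t)\ge1+2t$ and $K(\delta_0)\le1+3\delta_0$. For $j\ge\ell+2$,

$$H_j-H_{\ell+1}\le-\omega^2+4(m-2)\delta_0+3\delta_0+2q_{\ell+1}<0 .$$

So no such $j$ is active.

(b) By the above, $w_{\ell+1}\le K'(q_{\ell+1})=K'(-w_{\ell+1}/2)=(2-w_{\ell+1})_+$. This forces $w_{\ell+1}\le1$.

(c) Let $j\le\ell+1<m$ be the smallest active index. Then $w_j\ge K'(q_j)$. If $q_j\le1$, we get $q_j-w_j/2\le-1$. If $q_j>1$, then $0\ge H_{j+1}-H_j=K(q_{j+1})-\omega^2$. In that case $q_{j+1}\le-1+\omega$, and so $q_{j+1}-w_{j+1}/2\le-1+\omega$. □

### 6.2 The Lower Bound

**Theorem 9.** *For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds. Suppose $L\Delta\ge C_\eta\varepsilon$ and*

$$T\le(1-\eta)\,\frac{L\Delta}{4\varepsilon}\Big(h-\frac12+\frac{\sigma^2}{k\varepsilon}\Big).$$

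*Then, in sufficiently large dimension, every $T$-step algorithm of depth $h$ has $\mathbb E\|\nabla F(\hat\theta)\|^2>\varepsilon$ on some problem satisfying the assumptions of Section 3.1.*

*Proof.* Fix a small $\zeta>0$. We build a normalized problem with $\theta_0=0$ and rescale it at the end. The notation $O_m(\cdot)$ hides constants that depend only on $m$.

**Step 1: masking the next coordinate.** For a small $\iota>0$, choose $0<\delta<\min\{\iota,\omega^2/(4m)\}$ and a $C^1$ function $\vartheta:[0,\infty)\to[0,1]$ such that

- $\vartheta=1$ on $[0,\delta]$ and $\vartheta=0$ on $[\iota,\infty)$;
- $|t\vartheta'(t)|\le\iota$ for all $t$.A slowly decreasing function of $\log t$ has these properties. Let $x_{\le j}$ denote $x$ with the coordinates after $j$ set to zero. Define

$$d_j(x)=\chi(x_{\le j})-\chi(x_{\le j-1}),\qquad \rho_j(x)=\Big(\sum_{i\ge j}(|x_i|-\delta)_+^2\Big)^{1/2},\qquad \Xi=\sum_{j=1}^m\vartheta(\rho_j)\,d_j .$$

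For an observation $a\sim\mathrm{Bernoulli}(p)$, let $\chi_a=\chi+(a/p-1)\,\Xi$. This function is $C^1$ and has mean $\chi$.

Consider the open set where $|x_i|<\delta$ for all $i>\ell$. There, Lemma 8(a) gives $\chi(x)=\chi(x_{\le\ell+1})$ and $d_j=0$ for $j\ge\ell+2$. Also $\rho_{\ell+1}=0$, and $\rho_1,\dots,\rho_\ell$ depend only on $x_{\le\ell}$. Hence, on this set,

$$\chi_a(x)=\chi_a(x_{\le\ell+a}). \tag{9}$$

We next show that, everywhere,

$$|\Xi|=O_m(\iota),\qquad \|\nabla\Xi\|\le1+O_m(\iota). \tag{10}$$

We have $|d_j|\le4|x_j|$. If $\vartheta(\rho_j)\ne0$, then $|x_i|\le2\iota$ for all $i\ge j$, which gives the first bound. If $\vartheta'(\rho_j)\ne0$, then $|x_j|\le2\rho_j$. So each term $d_j\nabla[\vartheta(\rho_j)]$ has norm at most $8\iota$.

For the remaining terms of $\nabla\Xi$, let $j_0$ be the first index with $\vartheta(\rho_{j_0})\ne0$, if there is one. Let $w=\nabla\chi(x_{\le j_0-1})$ and let $\mathbf e_j$ be the $j$-th basis vector. Smoothness gives $\nabla d_j(x)=w_j\mathbf e_j+O_m(\iota)$ for $j\ge j_0$. By Lemma 8, $w_{j_0}\in[0,1]$ and $w_j=0$ for $j>j_0$. This proves (10).

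**Step 2: the embedding.** Let $U$ be a $d\times m$ matrix with orthonormal columns. Let $\varphi:\mathbb R^d\to[0,1]$ be a smooth radial cutoff with a fixed profile, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For $R\ge1$, set

$$f(a;\theta)=\tfrac12\|\theta\|^2-\varphi(\theta/R)\,\chi_a(U^\top\theta).$$

Since $\chi\ge0$, Lemma 8 gives $F(0)\le0$ and $F\ge-4m$.

We have $0\preceq\nabla^2\chi\preceq2\,\mathrm{Id}$ almost everywhere, $\|\nabla\chi\|=O_m(1)$ and $\chi(x)=O_m(1+\|x\|)$. Thus $F$ is $(1+O_m(1/R))$-smooth. Moreover, $\|\nabla F(\theta)\|\ge R-O_m(1)$ when $\|\theta\|>R$. By (10), the gradient variance is at most $(1+O_m(\iota))B$, where $B=(1-p)/p$.

Choose $R$ large and $\iota$ small. Then $F$ is $(1+\zeta)$-smooth, the variance is at most $(1+\zeta)B$, and $\|\nabla F\|\ge1$ outside the ball of radius $R$.

**Step 3: the algorithm cannot skip columns.** Draw $U$ uniformly at random. Let $a_{i,t}$ be the observation of worker $i$ at step $t$. Define $\ell_t=0$ for $t\le0$, and

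$$\ell_t=\min\Big\{m,\ \max\big\{\ell_{t-1},\ \ell_{t-h}+\max_ia_{i,t}\big\}\Big\}.$$

Consider a modified run in which query $(i,t)$ is answered after setting to zero all columns of $U$ beyond $\ell_{t-h}+a_{i,t}$. Condition on the observations and the seed. By induction, the queries of step $t$ are functions of the first $\ell_{t-h}$ columns, and the output is a function of the first $\ell_T$ columns.

Given the columns on which such a point $\theta$ depends, every later column $U_j$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. If $\|\theta\|\le2R$, the conditional expectation of $\langle U_j,\theta\rangle^2$ is therefore at most $4R^2/(d-m)$.

Take $d$ large. With probability at least $1-\zeta$, all these inner products are less than $\delta$ in absolute value, for all the queries and the output that lie in the ball of radius $2R$. Outside that ball, the answers do not depend on $U$. By (9), the modified run then coincides with the true run.

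Suppose in addition that $\ell_T\le m-2$. If $\|\hat\theta\|\le R$, Lemma 8(c) gives $\|U^\top\nabla F(\hat\theta)\|\ge1-\omega$. Otherwise Step 2 applies. In both cases $\|\nabla F(\hat\theta)\|\ge1-\omega$.

**Step 4: counting the steps.** The gaps between successive increments of $\ell_t$ are independent. Each is $h-1$ plus a geometric variable with parameter $\pi=1-(1+1/B)^{-k}$. Their mean $\mu$ satisfies

$$\mu=h-1+\frac1\pi\ge h+\frac1{e^{k/B}-1}\ge h-\frac12+\frac Bk ,$$

and their variance is at most $\mu^2$. Reaching $m-1$ takes at least $m-2$ gaps. By Chebyshev's inequality, if $T\le(1-\zeta)m\mu$ and $m$ exceeds a constant depending only on $\zeta$, then $\ell_T\le m-2$ with probability at least $1-\zeta$.

Take $\omega=\zeta$. Averaging over $U$, we find a fixed $U$ for which

$$\mathbb E\|\nabla F(\hat\theta)\|^2\ge(1-2\zeta)(1-\zeta)^2>1-4\zeta .$$

**Step 5: rescaling.** Let $\kappa^2=\varepsilon/(1-4\zeta)$ and $L'=L/(1+\zeta)$. Replace $f(a;\theta)$ by $\frac{\kappa^2}{L'}f(a;L'\theta/\kappa)$, and choose

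$$m=\Big\lfloor\frac{L'\Delta}{4\kappa^2}\Big\rfloor,\qquad B=\frac{\sigma^2}{(1+\zeta)\kappa^2}.$$

The new problem is $L$-smooth, with gap at most $\Delta$ and variance at most $\sigma^2$. Its expected squared gradient at the output exceeds $\varepsilon$ whenever $T\le(1-\zeta)m\mu$. For $\zeta$ small and $C_\eta$ large, the hypothesis on $T$ implies this inequality. □

Any algorithm that evaluates $N$ gradients on fresh observations can be simulated with $k=h=1$ and $T=N$. Its leading constant is therefore at least $1/2$, whatever its use of local steps. Theorem 9 also shows that the number of steps in Theorem 2 is optimal among algorithms of depth $h$ up to a factor $8+o(1)$, as $L\Delta/\varepsilon$ and $h+\sigma^2/(k\varepsilon)$ tend to infinity.

## 7 Conclusion

We have replaced the factor in (1) by $\sqrt{3/2}\,\sigma\sqrt{L\Delta}$ for runs satisfying (4). The algorithm remains reproducible and allows local steps. Its guarantee is below the worst-case averaged error of SGD with any constant learning rate, with or without a pipeline.

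The gain is a constant factor, and we have not determined the optimal constant. For fixed $k,h,I,L,\Delta,\sigma$ and $\varepsilon\to0$, the number of observations needed in the worst case over all dimensions lies between $\frac14-o(1)$ and $\frac32$ times $L\Delta\sigma^2/\varepsilon^2$. Closing this interval is an open problem.

## A Mathematical Tools

The two lemmas below are standard, and we prove them for completeness. Throughout, $F$ is $1$-smooth.

**Lemma 10** ([13]). *For all $x,y$, writing $g_x=\nabla F(x)$ and $g_y=\nabla F(y)$,*

$$F(x)-F(y)\le\tfrac12\langle g_x+g_y,x-y\rangle+\tfrac14\|x-y\|^2-\tfrac14\|g_x-g_y\|^2 .$$

*Proof.* For every $z$,

$$F(x)+\langle g_x,z-x\rangle-\tfrac12\|z-x\|^2\le F(z)\le F(y)+\langle g_y,z-y\rangle+\tfrac12\|z-y\|^2 .$$

Take $z=\frac12(x+y+g_x-g_y)$. □

**Lemma 11.** *Let $0<r<1$.*

*(a) The point $p_r(x)$ is the fixed point of the $r$-contraction $p\mapsto x-r\nabla F(p)$. The map $p_r$ is $\frac1{1-r}$-Lipschitz, and $\|\Gamma_r(x)\|\le\|\nabla F(x)\|/(1-r)$.*

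*(b) For all $x$ and $v$,*

$$-\frac{\|v\|^2}{2(1-r)}\le M_r(x+v)-M_r(x)-\langle\Gamma_r(x),v\rangle\le\frac{\|v\|^2}{2(1+r)} .$$

*(c) For all $x$, $F(x)-M_r(x)=\frac12\int_0^r\|\Gamma_t(x)\|^2\,dt$.*

*Proof.* (a) The function defining $M_r(x)$ is strongly convex, and its optimality condition is the fixed-point equation. Both bounds follow from this equation and the triangle inequality.

(b) Let $p=p_r(x)$ and $\Gamma=\Gamma_r(x)$, so that $x=p+r\Gamma$. By smoothness, for every $u$, the quantity $F(p+u)+\frac1{2r}\|x+v-p-u\|^2$ lies between the two values

$$M_r(x)+\langle\Gamma,v\rangle+\frac{\|v-u\|^2}{2r}\pm\frac{\|u\|^2}2 .$$

Minimize over $u$.

(c) Let $0<t<t'\le r$. Use each of $p_t(x)$ and $p_{t'}(x)$ as a trial point in the problem defining the other. This gives

$$\frac t{2t'}\|\Gamma_t(x)\|^2\le\frac{M_t(x)-M_{t'}(x)}{t'-t}\le\frac{t'}{2t}\|\Gamma_{t'}(x)\|^2 .$$

By the fixed-point equation, $\Gamma_t(x)$ is continuous and bounded for $t\in(0,r]$. Hence $\partial_tM_t(x)=-\frac12\|\Gamma_t(x)\|^2$, and $M_t(x)\to F(x)$ as $t\to0$. Integrating proves (c). □
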